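# Centered Nyström-Gradient: Optimal Linear Rates from One Hessian Sketch per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex minimization with one gradient and one Gaussian Hessian sketch per iteration. This is the setting in which the regularized Nyström-gradient method was analyzed. Existing Nyström guarantees depend on the sum of the tail eigenvalues of the Hessian. We center the small matrix that the method inverts, at no extra order of cost, and obtain rates that depend on the third and fourth powers of those eigenvalues.

Consider a quadratic in dimension $d$ with a flat spectral tail, and a sketch of size $m$. The number of iterations per digit of accuracy falls from order $d/m$ to $(d/m)^{1/4}$, and to $(d/m)^{1/8}$ with momentum. In contrast, every positive definite preconditioner computed from the sketch has worst-case condition number at least of order $(d/m)^{1/2}$.

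We prove global linear convergence for smooth strongly convex functions. For every eigenvalue profile, we also prove that the contraction rates of our method without momentum are optimal, up to absolute constants in the rate and the sketch size.

## 1 Introduction

Many learning tasks lead to the problem
$$\min_{w\in\mathbb R^d} f(w),\tag{1}$$
where $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq L_gI$ with $\mu>0$. When $d$ is large, the Hessian $H$ cannot be formed, but a sketch $HS$ with $m\ll d$ columns is often affordable.

The regularized Nyström-gradient method (NGD) of Anonymous (n.d.) builds a Nyström approximation $N_t$ from such a sketch. It moves along $-(N_t+\rho_tI)^{-1}g_t$, where $g_t=\nabla f(w_t)$ and $\rho_t$ is proportional to a power of $\|g_t\|$. For Gaussian $S$, Theorem 3 of that paper states that, with high probability, an iteration multiplies the optimality gap by at most
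$$1-4\beta(1-\beta)\frac{m\mu^2\rho_t}{L_g(\mathcal C dL_g^2+m\mu\rho_t)}.\tag{2}$$
Here $\beta$ is the Armijo parameter and $\mathcal C$ is a constant. This factor tends to one as $g_t\to0$, and the complexity bound given there (Theorem 5) is $O(\epsilon^{-2})$. We determine the best factor that the same information allows, and we give a method that attains it.

### 1.1 Background and contributions

Let $k\approx m/2$. Definition 2 below introduces tail sizes $\tau_1\ge\tau_2\ge\tau_3\ge\tau_4$. Roughly, $\tau_q$ is $(\frac1k\sum_{i>k}\lambda_i^q)^{1/q}$, where $\lambda_i$ are the Hessian eigenvalues in decreasing order.

Frangella et al. (2023) bound the condition number after Nyström preconditioning through the approximation error, which gives $O(\tau_1/\mu)$. The local rate of Duan & Lyu (2025) is also governed by the error of a low-rank approximation. For randomized subspace Newton (Gower et al., 2019), the rates of Dereziński & Rebrova (2024) again depend on the sum of the tail eigenvalues.

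Balabanov et al. (2025) deflate the range of the sketch. The error of this range is controlled by a Frobenius-norm tail (Halko et al., 2011), which corresponds to $q=2$. Theorem 4(a) shows that positive definite preconditioners computed from the sketch alone cannot go below $\tau_2$.

Doikov et al. (2024) reach $\lambda_{k+1}/\mu$ using the leading eigenvectors, and Liu et al. (2023) compute such eigenvectors from adaptively chosen products. These methods use more information than a sketch drawn independently of the problem.

Subtracting a multiple of the identity from a sketched matrix is a known idea. Swartworth & Woodruff (2023) use it to estimate eigenvalues. LeJeune et al. (2024) and Subedi et al. (2026) study negative shifts of $S^\top HS$, the latter for averaged Newton directions in the range of $S$. We instead shift the Gram matrix of the sketch, and we allow the preconditioner to be indefinite.

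**Contributions:**

- Under the assumptions behind (2), we prove expected contraction by the factor $1-c\mu/\rho_t$. Once the gradient is small, $\rho_t\asymp\tau_3$ for the optimality gap and $\rho_t\asymp\tau_4$ for the gradient norm. For quadratics this holds from the first iteration (Theorem 1).
- We obtain the global complexity $O((\tau_4/\mu)\log(1/\epsilon))$, plus an explicit term independent of $\epsilon$ (Theorem 2).
- With momentum we replace $\tau_4/\mu$ by its square root (Theorem 3 and Corollary 1).
- We show that the contraction rates $\mu/\tau_3$ and $\mu/\tau_4$ are optimal among all rules that turn one gradient and one sketch into a direction (Theorem 4).

Table 1: Iterations per digit on quadratics. In the last column, the top $k$ eigenvalues are arbitrary and the others are evenly spread over $[\mu,2\mu]$.

| Method | Bound | Flat tail |
|---|---|---|
| Nyström preconditioning (Frangella et al., 2023) | $\tau_1/\mu$ | $d/m$ |
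| The same with conjugate gradients (one sketch in total) | $\sqrt{\tau_1/\mu}$ | $(d/m)^{1/2}$ |
| Theorem 1, optimality gap | $\tau_3/\mu$ | $(d/m)^{1/3}$ |
| Theorem 1, gradient norm | $\tau_4/\mu$ | $(d/m)^{1/4}$ |
| Theorem 3 | $\sqrt{\tau_4/\mu}$ | $(d/m)^{1/8}$ |

## 2 Nyström approximation and its properties

Throughout, $6\le m\le d$ and $k=\lfloor m/2\rfloor-1$. The matrix $S\in\mathbb R^{d\times m}$ has independent $\mathrm N(0,1/m)$ entries. Norms are Euclidean or spectral, and $\|X\|_{L^j}=(\mathbb E\|X\|^j)^{1/j}$. The symbol $\lesssim$ hides absolute constants, which may depend on the order $j$ of a moment.

**Definition 1.** For $H\succeq\mu I$, put $C=(H-\mu I)S$ and $M=S^\top C$. The Nyström approximation of $H-\mu I$ is $N=CM^\dagger C^\top$.

**Definition 2.** Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\mu$. Put $\tau_1(H;k)=\lambda_{k+1}+\frac1k\sum_{i>k}(\lambda_i-\mu)$ and
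$$\tau_q(H;k)=\Big(\lambda_{k+1}^q+\frac1k\sum_{i>k}(\lambda_i-\mu)^2\lambda_i^{q-2}\Big)^{1/q},\qquad q=2,3,4.$$

Termwise comparison gives $\tau_{q+1}^{q+1}\le\lambda_{k+1}\tau_q^q$. Hence, for every spectrum,
$$\mu\le\lambda_{k+1}\le\tau_4\le\tau_3\le\tau_2\le\tau_1,\qquad \frac{\tau_q}{\lambda_{k+1}}\le\Big(\frac{\tau_1}{\lambda_{k+1}}\Big)^{1/q}.$$
Thus passing from $\tau_1$ to $\tau_4$ reduces the loss relative to exact eigenvectors to at most its fourth root.

We need three standard Gaussian estimates. The first is essentially Lemma 8 of Swartworth & Woodruff (2023).

**Lemma 1.** *Fix $j\ge1$.*

*(a) For a diagonal matrix $\Sigma\succeq0$,*
$$\Big\|S^\top\Sigma S-\frac{\operatorname{tr}\Sigma}mI\Big\|_{L^j}\lesssim\|\Sigma\|+\frac{\|\Sigma\|_F}{\sqrt m},\qquad \|S^\top\Sigma S\|_{L^j}\lesssim\|\Sigma\|+\frac{\operatorname{tr}\Sigma}m .$$

*(b) For a fixed vector $x$, $\|S^\top x\|_{L^j}\lesssim\|x\|$.*

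*(c) Let $1\le r\le k$. The smallest singular value $\sigma$ of the first $r$ rows of $S$ satisfies $\mathbb E\sigma^{-4}\lesssim1$.*

*Proof.* (a) For independent standard normal $z_i$, Lemma 1 of Laurent & Massart (2000) gives
$$\Pr\Big(\Big|\sum_i\Sigma_{ii}(z_i^2-1)\Big|>2\|\Sigma\|_F\sqrt t+2\|\Sigma\|t\Big)\le2e^{-t}.$$
The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m\le e^{3m}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Chapter 4). So, with probability at least $1-2e^{-t}$, the first matrix in (a) has norm at most
$$\frac4m\big(\|\Sigma\|_F\sqrt{3m+t}+\|\Sigma\|(3m+t)\big).$$
Integration gives the first bound. The second follows from $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

(b) The variable $\|S^\top x\|^2$ is distributed as $\|x\|^2\chi^2_m/m$.

(c) Deleting rows can only increase $\sigma$, so take $r=k$. For a $k\times m$ standard Gaussian matrix $\Omega$ with $p=m-k\ge4$, Proposition 10.4 of Halko et al. (2011) states
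$$\Pr\big(\|\Omega^\dagger\|\ge te\sqrt m/(p+1)\big)\le t^{-(p+1)},\qquad t\ge1.$$
Since $p+1\ge m/2$, we get $\Pr(\sigma^{-1}\ge2et)\le t^{-5}$. □

## 3 Algorithmic framework

When $M$ is invertible, the Woodbury identity gives
$$(N+\rho I)^{-1}=\frac1\rho\Big[I-C\,(C^\top C+\rho M)^{-1}C^\top\Big].$$
By Lemma 1(a), the tail eigenvalues add to $C^\top C$ a multiple of the identity of size up to $\tau_2^2$. The fluctuation around this multiple is only $O(\tau_4^2)$. This suggests removing the multiple and discarding $M$, which is noisier. We define
$$G=C^\top C-\lambda_{\min}(C^\top C)\,I,\qquad F=(G^{1/2}+\rho I)^{-2},\qquad B=\frac1\rho\big(I-CFC^\top\big).\tag{3}$$
The matrix $B$ is symmetric and may have large negative eigenvalues. Lemma 3 shows that it nevertheless acts on each fixed vector much as $(H+\rho I)^{-1}$ does. For this reason we draw a fresh sketch at each iteration.

## 4 CNGD: Centered Nyström-gradient method

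The method has two variants, listed in Table 2. The absolute constants $c_0,\eta$ and the problem parameters $\tau_q,L_H$ are specified in Section 5. The term $(L_H\|g_t\|)^{1/2}$ is the regularizer of Mishchenko (2023). We write $w_*$ for the minimizer of $f$.

Table 2: Merit functions and regularizers.

| Variant | Merit $\Phi(w)$ | Regularizer $\rho_t$ |
|---|---|---|
| CNGD-F | $f(w)-f(w_*)$ | $\max\{c_0\tau_3,\ (L_H\lVert g_t\rVert)^{1/2},\ (L_H\tau_2^3\lVert g_t\rVert)^{1/5}\}$ |
| CNGD-G | $\lVert\nabla f(w)\rVert^2$ | $\max\{c_0\tau_4,\ L_H\lVert g_t\rVert/\mu,\ (L_H\tau_2^2\lVert g_t\rVert/\mu)^{1/3}\}$ |

**Algorithm 1 (CNGD).** Given $w_0$, repeat for $t=0,1,\dots$:

1. Draw an independent $S_t$ and compute $C_t=\nabla^2f(w_t)S_t-\mu S_t$.
2. Compute $p_t=B_tg_t$ from (3) with $\rho=\rho_t$.
3. If $\Phi(w_t-\eta p_t)\le\Phi(w_t)$, set $w_{t+1}=w_t-\eta p_t$. Otherwise set $w_{t+1}=w_t$.

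### 4.1 Computational complexity

An iteration uses one sketch and one new gradient. CNGD-F also uses one function value, and its test does not require $f(w_*)$. Forming and diagonalizing $C_t^\top C_t$ takes $O(dm^2)$ operations, and the storage is $O(dm)$. Forming a rank-$m$ Nyström preconditioner has the same order of cost.

## 5 Convergence analysis

**Assumption 1.** The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq L_gI$ on $\mathbb R^d$ with $\mu>0$.

We first compare $Bg$ with the regularized Newton direction, and then derive the rates.

### 5.1 Closeness to the regularized Newton direction

By rotation invariance of $S$, we may take $H=\operatorname{diag}(\Lambda_1,\Lambda_2)$. Here $\Lambda_1$ holds the $r\le k$ largest eigenvalues. Split the rows of $S$ into $S_1,S_2$ in the same way, and put
$$A=(\Lambda_1-\mu I)S_1,\qquad T=(\Lambda_2-\mu I)S_2,\qquad D=\Lambda_1+\rho I.$$
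Let $\sigma$ be the smallest singular value of $S_1$, with $1/\sigma=0$ if $r=0$. Define $\zeta\ge0$, $\omega$ and $K$ by
$$\zeta^2=\lambda_{\max}(T^\top T)-\lambda_{\min}(T^\top T),\qquad\omega=1+\zeta/\rho,\qquad K=2\omega^3(1+1/\sigma).$$
The leading block of $B$ is $B_{11}=\rho^{-1}(I-AFA^\top)$. The next lemma is deterministic and does not restrict the size of $\Lambda_1$.

**Lemma 2.** *Let $\rho\ge\mu$. Then $\|DAF\|\le K$ and $\|DB_{11}\|\le K$. If also $\zeta\le\rho/2$, then*
$$B_{ii}\ge\frac1{2\lambda_i\|S^\top e_i\|+\rho}\qquad(i\le r).$$

*Proof.* We have $C^\top C=A^\top A+T^\top T$, and $A$ has a nonzero kernel because $r<m$. So $\lambda_{\min}(C^\top C)$ lies between the extreme eigenvalues of $T^\top T$. Therefore
$$G=A^\top A+Z,\qquad\|Z\|\le\zeta^2.\tag{4}$$
Since $\|GF\|\le1$ and $\|F\|\le\rho^{-2}$, this gives
$$\|AF^{1/2}\|\le\omega,\qquad\rho\|AF\|\le\omega,\qquad\|A^\top AF\|\le\omega^2,\qquad\rho\|B_{11}\|\le\omega^2.$$
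Also,
$$\rho A^\top B_{11}=(F^{-1}-A^\top A)FA^\top=(2\rho G^{1/2}+\rho^2I+Z)F^{1/2}\cdot F^{1/2}A^\top .$$
Hence $\|A^\top B_{11}\|\le(2+\zeta^2/\rho^2)\omega\le2\omega^3$. For every $x\in\mathbb R^r$,
$$\|Dx\|\le\|(\Lambda_1-\mu I)x\|+2\rho\|x\|\le\|A^\top x\|/\sigma+2\rho\|x\|.$$
Applying this to the images of unit vectors under $AF$ and $B_{11}$ proves the two norm bounds.

Now suppose $\zeta\le\rho/2$, and let $c=A^\top e_i$. We may assume $c\ne0$. Put
$$Q=cc^\top/\|c\|,\qquad R=G^{1/2}+\zeta I,\qquad\rho'=\rho-\zeta\ge\rho/2.$$
By (4), $Q^2\preceq A^\top A\preceq G+\zeta^2I\preceq R^2$. The square root is operator monotone, so $Q\preceq R$. Expanding the squares gives
$$F^{-1}=(R+\rho'I)^2\succeq(Q+\rho'I)^2.$$
It follows that
$$\rho B_{ii}=1-c^\top Fc\ge1-\frac{\|c\|^2}{(\|c\|+\rho')^2}\ge\frac{\rho'}{\|c\|+\rho'}\ge\frac{\rho}{2\|c\|+\rho}.$$
Finally, $\|c\|\le\lambda_i\|S^\top e_i\|$. □

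**Lemma 3.** *There are absolute constants $c_0\ge2$ and $c_1\ge1$ with the following property. Let $H\succeq\mu I$ and $\rho\ge c_0\tau_4(H;k)$. Then $\mathbb EB$ commutes with $H$, and*
$$\tfrac14(H+\rho I)^{-1}\preceq\mathbb EB\preceq c_1(H+\rho I)^{-1}.\tag{5}$$
*Moreover, for each fixed $g$ and each $\nu\in\{0,1,2\}$,*
$$\|H^{\nu/2}Bg\|_{L^4}\le c_1\max\Big\{1,\frac{\tau_{\nu+2}(H;k)}\rho\Big\}^{1+\nu/2}\|H^{\nu/2}(H+\rho I)^{-1}g\|.\tag{6}$$

*Proof.* Write $\tau_q$ for $\tau_q(H;k)$ and put $\theta=\rho/c_0$. Let $\Lambda_1$ consist of the eigenvalues larger than $\theta$. Since $\theta\ge\tau_4\ge\lambda_{k+1}$, we have $r\le k$.

For $q=2,3,4$, the matrix $\Sigma_q=(\Lambda_2-\mu I)^2\Lambda_2^{q-2}$ satisfies
$$\|\Sigma_q\|\le\theta^q,\qquad\operatorname{tr}\Sigma_q/m\le\theta^q+\tau_q^q.$$
Also $\|\Sigma_2\|_F^2\le\operatorname{tr}\Sigma_4$. Lemma 1(a) therefore gives, for each fixed $j$,
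$$\|\zeta\|_{L^j}\lesssim\theta,\qquad\|\Lambda_2^{\nu/2}T\|_{L^j}\lesssim\max\{\theta,\tau_{\nu+2}\}^{1+\nu/2}.\tag{7}$$
The variables $\sigma$ and $\zeta$ are independent, so Lemma 1(c) gives $\|K\|_{L^4}\lesssim1$. None of these constants depends on $c_0\ge2$.

*The mean.* Changing the sign of row $i$ of $S$ preserves both $G$ and the law of $S$. It changes the sign of $B_{ij}$ for $j\ne i$. Hence $\mathbb EB$ is diagonal.

For $i>r$ we have $0\le1-\rho B_{ii}\le\lambda_i^2\|S^\top e_i\|^2/\rho^2$. The right side has mean at most $1/4$, so $(\lambda_i+\rho)\mathbb EB_{ii}\in[3/4,2]$.

For $i\le r$, Lemma 2 gives $(\lambda_i+\rho)|B_{ii}|\le K$, which yields the upper bound in (5). The event $\mathcal E=\{\zeta\le\rho/2\}$ is independent of $S_1$, and (7) gives $\Pr(\mathcal E^c)\lesssim c_0^{-2}$. On $\mathcal E$ we use Lemma 2, Jensen's inequality and $\mathbb E\|S^\top e_i\|\le1$. On $\mathcal E^c$ we use Cauchy–Schwarz. This gives
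$$(\lambda_i+\rho)\mathbb EB_{ii}\ge\tfrac12\Pr(\mathcal E)-\|K\|_{L^2}\Pr(\mathcal E^c)^{1/2}.$$
We now fix $c_0$ large enough that the right side is at least $1/4$.

*The moments.* Put
$$x=(H+\rho I)^{-1}g,\qquad V=\|H^{\nu/2}x\|,\qquad p=Bg,\qquad z=FC^\top g.$$
In block form,
$$p_1=B_{11}Dx_1-\rho^{-1}AFT^\top g_2,\qquad z=FA^\top Dx_1+FT^\top g_2,\qquad p_2=\rho^{-1}(g_2-Tz).$$

We have $\|D^{\nu/2}B_{11}D^{1-\nu/2}\|\le K$. For $\nu=2$ this is Lemma 2, and for $\nu=0$ it follows by transposition. For $\nu=1$ the matrix is symmetric and similar to $DB_{11}$.

Set $U=\|D^{\nu/2}x_1\|+\rho^{\nu/2-2}\|T^\top g_2\|$. Using $D\succeq\rho I$ and $\|DAF\|\le K$, we obtain
$$\|D^{\nu/2}p_1\|\le KU,\qquad\rho^{\nu/2}\|z\|\le KU.$$
Since $\Lambda_2\preceq\rho I$, we also have $\|\Lambda_2^{\nu/2}g_2\|\le2\rho V$. Therefore
$$\|H^{\nu/2}p\|\le2V+KU\big(1+\rho^{-1-\nu/2}\|\Lambda_2^{\nu/2}T\|\big).\tag{8}$$

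Next, $D\preceq(1+c_0)\Lambda_1$. By Lemma 1(b),
$$\|T^\top g_2\|_{L^j}\lesssim\|\Lambda_2g_2\|\le2\rho^{2-\nu/2}V.$$
Thus $\|U\|_{L^j}\lesssim V$. In (8), the factor $1+1/\sigma$ depends only on $S_1$, and every other random factor depends only on $S_2$. Independence, Lemma 1(c), Hölder's inequality and (7) now give (6). □

### 5.2 Linear convergence

Fix $\eta=1/(64c_1^2)$. Algorithm 1 never increases its merit function. By strong convexity, both variants therefore stay in the ball
$$\Gamma=\{w:\|w-w_*\|\le\|g_0\|/\mu\}.$$
From now on, $\tau_4\le\tau_3\le\tau_2$ denote upper bounds on the corresponding quantities $\tau_q(\nabla^2f(w);k)$ over $w\in\Gamma$.

Put $\delta=\eta\mu\tau_4^2/\tau_2^2$, and let $L_H\ge0$ satisfy
$$\|\nabla^2f(w+s)-\nabla^2f(w)\|\le\delta+L_H\|s\|\qquad(w\in\Gamma,\ s\in\mathbb R^d).\tag{9}$$

**Remark 1.** Condition (9) is not an additional assumption. By uniform continuity near $\Gamma$, there is $r_0>0$ such that the left side is at most $\delta$ whenever $\|s\|\le r_0$. Then $L_H=L_g/r_0$ works. If the Hessian is Lipschitz, its Lipschitz constant works. For quadratics we take $L_H=0$.

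**Theorem 1.** *Under Assumption 1, both variants of Algorithm 1 satisfy, for all $t\ge0$,*
$$\mathbb E[\Phi(w_{t+1})\mid w_t]\le\xi_t\,\Phi(w_t),\qquad\xi_t=1-\frac{\eta\mu}{40\rho_t}.$$
*Once $\|g_t\|$ is small enough, and at every iteration if $L_H=0$, we have $1-\xi_t\asymp\mu/\tau_3$ for CNGD-F and $1-\xi_t\asymp\mu/\tau_4$ for CNGD-G.*

*Proof.* We drop the index $t$. Because of the acceptance test, it suffices to bound $\mathbb E\Phi(w-\eta p)$. Integrating (9) gives
$$\|\nabla f(w+s)-g-Hs\|\le\delta\|s\|+\tfrac{L_H}2\|s\|^2,\tag{10}$$
$$\big|f(w+s)-f(w)-g^\top s-\tfrac12s^\top Hs\big|\le\tfrac\delta2\|s\|^2+\tfrac{L_H}6\|s\|^3.\tag{11}$$
Put $x=(H+\rho I)^{-1}g$ and $\chi=\max\{1,\tau_2/\rho\}$. Then
$$\|x\|\le\|g\|/\rho,\qquad\delta\chi^2\le\eta\mu\le\rho,\qquad\|p\|_{L^4}\le c_1\chi\|x\|.$$

*Case F.* The regularizer ensures $L_H\|g\|\chi^3\le\rho^2$. Let $u^2=g^\top x=x^\top Hx+\rho\|x\|^2$. Lemma 3 gives
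$$\mathbb E\,g^\top p\ge\tfrac14u^2,\qquad\mathbb E\,p^\top Hp\le c_1^2u^2,\qquad\delta\,\mathbb E\|p\|^2\le c_1^2u^2,\qquad L_H\mathbb E\|p\|^3\le c_1^3u^2.$$
Substituting into (11),
$$\mathbb Ef(w-\eta p)\le f(w)-\Big(\frac\eta4-\eta^2c_1^2-\frac{\eta^3c_1^3}6\Big)u^2\le f(w)-\frac\eta8u^2.\tag{12}$$

It remains to bound $u^2$ from below. Take $s=\vartheta(w_*-w)$ with $\vartheta=\mu/(5\rho)$. Strong convexity gives
$$f(w)-f(w+s)\ge\vartheta\Phi(w),\qquad\|s\|^2\le2\vartheta^2\Phi(w)/\mu,\qquad\|s\|\le\vartheta\|g\|/\mu.$$
Using (11) again,
$$\begin{aligned}\tfrac12u^2&\ge-g^\top s-\tfrac12s^\top(H+\rho I)s\\&\ge f(w)-f(w+s)-\rho\|s\|^2-\tfrac{L_H}6\|s\|^3\\&\ge\vartheta\Phi(w)\big(1-\tfrac25-\tfrac1{75}\big).\end{aligned}$$
Hence $u^2\ge\mu\Phi(w)/(5\rho)$, and (12) gives the claim.

*Case G.* The regularizer ensures $L_H\|g\|\chi^2\le\mu\rho$. We have
$$\|Hx\|^2\le g^\top Hx,\qquad g^\top Hx\ge\frac\mu{2\rho}\|g\|^2.$$
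Since $\mathbb EB$ commutes with $H$, Lemma 3 gives
$$\mathbb E\|g-\eta Hp\|^2\le\|g\|^2-\Big(\frac\eta2-\eta^2c_1^2\Big)g^\top Hx\le\Big(1-\frac{\eta\mu}{8\rho}\Big)\|g\|^2.$$
At $s=-\eta p$, the right side of (10) has $L^2$ norm at most
$$\delta\eta c_1\chi\frac{\|g\|}\rho+\frac{L_H\eta^2c_1^2\chi^2\|g\|^2}{2\rho^2}\le\frac32\eta^2c_1^2\frac\mu\rho\|g\|\le\frac{\eta\mu}{32\rho}\|g\|.$$
By Minkowski's inequality,
$$\|\nabla f(w-\eta p)\|_{L^2}\le\Big(1-\frac{\eta\mu}{32\rho}\Big)\|g\|.$$
Squaring gives the claim. □

The gradient is bounded on $\Gamma$, so $\xi_t$ stays bounded away from one, unlike (2). Moreover, $\Phi(w_t)/\prod_{i<t}\xi_i$ is a nonnegative supermartingale. With probability at least $1-\varrho$, it is at most $\Phi(w_0)/\varrho$ for all $t$ simultaneously.

**Remark 2.** The proof applies to every $\rho\ge\rho_t$, and no choice of $\rho$ can increase the merit. If $\tau_q$ and $L_H$ are unknown, one may draw $\rho$ uniformly from a dyadic grid of $J$ values that meets $[\rho_t,2\rho_t]$. This reduces $1-\xi_t$ by a factor of at most $2J$.

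### 5.3 Global complexity analysis

Put $\beta_0=L_H\|g_0\|/\mu^2$. This quantity vanishes for quadratics.

**Theorem 2.** *Suppose Assumption 1 holds and $0<\epsilon<\|g_0\|$. Let $T_\epsilon$ be the first iteration of CNGD-G with $\|g_t\|\le\epsilon$. Then*
$$\mathbb ET_\epsilon\lesssim\frac{\tau_4}\mu\log\frac{2\|g_0\|}\epsilon+\beta_0+\Big(\frac{\tau_2}\mu\Big)^{2/3}\beta_0^{1/3}.$$

*Proof.* Let $\gamma_j=2^{-j}\|g_0\|$, and let $\rho(\gamma)$ be the regularizer at gradient norm $\gamma$. Consider the iterations that start with $\|g_t\|\in(\gamma_j/2,\gamma_j]$.

By Theorem 1, each of them decreases $\|g_t\|^2$ in conditional expectation by at least $\eta\mu\gamma_j^2/(160\rho(\gamma_j))$. By monotonicity, their total decrease is at most $\gamma_j^2$. Their expected number is therefore at most
$$\frac{160\rho(\gamma_j)}{\eta\mu}\lesssim\frac{\tau_4}\mu+2^{-j}\beta_0+\Big(\frac{\tau_2}\mu\Big)^{2/3}(2^{-j}\beta_0)^{1/3}.$$
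Sum over $0\le j<\lceil\log_2(\|g_0\|/\epsilon)\rceil$. □

## 6 Accelerated variant of the centered Nyström-gradient method

In suitable coordinates, (6) with $\nu=2$ is a strong growth condition. Vaswani et al. (2019) showed that Nesterov's acceleration survives noise of this kind. We adapt that argument and add the error caused by a varying Hessian.

Fix $w\in\Gamma$, and put $H=\nabla^2f(w)$ and $g=\nabla f(w)$. Set
$$\rho=c_0\tau_4,\qquad a=\frac\mu{8\rho},\qquad b=16c_1^2,\qquad\alpha=\sqrt{a/b^3}\asymp\sqrt{\mu/\tau_4},\qquad\varepsilon_0=\frac{\alpha\sqrt a}6 .$$

**Algorithm 2.** Start from $x_0=v_0=w$. At iteration $t$, form $B_t$ from a fresh sketch of $H$, and set
$$y_t=\frac{x_t+\alpha v_t}{1+\alpha},\qquad p_t=B_t\nabla f(y_t),$$
$$x_{t+1}=y_t-\frac{p_t}{b^2},\qquad v_{t+1}=(1-\alpha)v_t+\alpha y_t-\frac\alpha ap_t.$$

**Theorem 3.** *Suppose Assumption 1 holds. Let $\varrho\in(0,1)$ and $R=\sqrt{8b/(a\varrho)}\,\|g\|/\mu$. Suppose that $\|\nabla^2f(y)-H\|\le\varepsilon_0\mu$ whenever $\|y-w_*\|\le R$. Then, with probability at least $1-\varrho$,*
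$$\|\nabla f(y_t)\|\le2\mu R\,(1-\alpha/4)^t\qquad\text{for all }t\ge0.$$
*The hypothesis holds whenever $g$ is small enough, and it always holds for quadratics.*

*Proof.* Write $\hat y=H(y-w_*)$, and similarly for other points. Put $J=HB_t$ and $\bar J=\mathbb EJ$. By Lemma 3, $\bar J$ is symmetric, and for each fixed vector $z$,
$$aI\preceq\bar J\preceq bI,\qquad\mathbb E\|Jz\|^2\le b\|\bar Jz\|^2.$$
Define $\phi(z)=\frac12z^\top\bar Jz$ and $\Psi=\phi(\hat x)+\frac a2\|\hat v\|^2$. Then $\sqrt\Psi$ is a norm of the pair $(\hat x,\hat v)$, and $\|\hat y\|^2\le2\Psi/a$.

If $\|y-w_*\|\le R$, the hypothesis gives $\nabla f(y)=\hat y+e$ with $\|e\|\le\varepsilon_0\|\hat y\|$.

First consider a step with $e=0$, and put $z=\bar J\hat y=\nabla\phi(\hat y)$. Using $\alpha(\hat v-\hat y)=\hat y-\hat x$, we obtain
$$\mathbb E\phi(\hat x^+)\le\phi(\hat y)-\frac{\|z\|^2}{2b^2},$$
$$\frac a2\mathbb E\|\hat v^+\|^2\le\frac a2\big((1-\alpha)\|\hat v\|^2+\alpha\|\hat y\|^2\big)-\alpha z^\top\hat y+(1-\alpha)z^\top(\hat x-\hat y)+\frac{\|z\|^2}{2b^2}.$$
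Add these inequalities and use
$$\tfrac a2\|\hat y\|^2\le\phi(\hat y),\qquad z^\top\hat y=2\phi(\hat y),\qquad z^\top(\hat x-\hat y)\le\phi(\hat x)-\phi(\hat y).$$
The result is $\mathbb E\Psi^+\le(1-\alpha)\Psi$.

A nonzero $e$ shifts the new pair by $-(Je/b^2,\ \alpha Je/a)$. The expected $\Psi$-value of this shift is at most $b^{-3}\mathbb E\|Je\|^2\le\|e\|^2$. By Minkowski's inequality,
$$(\mathbb E\Psi^+)^{1/2}\le\big(\sqrt{1-\alpha}+\varepsilon_0\sqrt{2/a}\big)\sqrt\Psi\le(1-\alpha/4)\sqrt\Psi.$$

Thus $\Psi_t(1-\alpha/4)^{-2t}$, stopped at the first $t$ with $\|y_t-w_*\|>R$, is a nonnegative supermartingale. Since $\|w-w_*\|\le R$, we have $\|\hat w\|\le2\|g\|$ and so $\Psi_0\le4b\|g\|^2$.

By the maximal inequality, with probability at least $1-\varrho$ we have $\|\hat y_t\|\le\mu R(1-\alpha/4)^t$ up to and including the stopping time. This forces $\|y_t-w_*\|\le R$, so on this event the process never stops. Finally, $\|\nabla f(y_t)\|\le2\|\hat y_t\|$. □

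We globalize this result with inexact Newton steps (Dembo et al., 1982), damped as in Polyak & Tremba (2020).

**Corollary 1.** *Suppose in addition that $\nabla^2f$ is $L_H$-Lipschitz, and let $0<\epsilon<\|g_0\|$. From any $w_0$, one can reach $\|\nabla f\|\le\epsilon$ with an expected number of gradients and sketches of order at most*
$$\sqrt{\frac{\tau_4}\mu}\,\log\frac{2\tau_4}\mu\,\Big(\beta_0+\log\frac{2\|g_0\|}\epsilon\Big).$$

*Proof.* At the current point $w$, consider $\tilde f(y)=f(y)-(1-\vartheta)g^\top y$. It has the same Hessian as $f$, and its gradient at $w$ is $\vartheta g$. Choose $\vartheta\in(0,1]$ so that the radius $R$ of Theorem 3, for $\tilde f$ and $\varrho=1/2$, satisfies $2L_HR\le\varepsilon_0\mu$. Then Theorem 3 applies to $\tilde f$, and $L_H\vartheta\|g\|\le\mu^2/8$.

A run of $O(\sqrt{\tau_4/\mu}\log(2\tau_4/\mu))$ iterations finds $y$ with $\|\nabla\tilde f(y)\|\le\vartheta\|g\|/8$, with probability at least $1/2$. Repeat the run until this test is met, and put $s=(y-w)/\vartheta$. Strong convexity and Taylor's formula give
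$$\|s\|\le\frac{9\|g\|}{8\mu},\qquad\|g+Hs\|\le\frac{\|g\|}8+\frac{L_H\vartheta}2\|s\|^2\le\frac{\|g\|}4.$$
With $t=\min\{1,\mu^2/(4L_H\|g\|)\}$,
$$\|\nabla f(w+ts)\|\le\big(1-\tfrac34t\big)\|g\|+\tfrac12L_Ht^2\|s\|^2\le(1-t/2)\|g\|.$$
Move to $w+ts$, which lies in $\Gamma$. Each such step either halves the gradient norm or decreases it by at least $\mu^2/(8L_H)$. So at most $8\beta_0+\lceil\log_2(\|g_0\|/\epsilon)\rceil$ steps are needed. □

## 7 Optimality of the contraction factors

Let $d>7m$, and fix any profile $\ell_1\ge\dots\ge\ell_d\ge\mu$. Call a symmetric matrix $H$ *admissible* if $\mu\le\lambda_i(H)\le\ell_i$ for all $i$. Put
$$h_q=\min\{\ell_1,\ \tau_q(\operatorname{diag}\ell;\,7m)\}.$$
We consider $f(w)=g^\top w+\frac12w^\top Hw$ at the point $w=0$. A *rule* is any measurable map, possibly randomized, and it may depend on the profile.

**Theorem 4.** *(a) For every rule that maps $(S,HS)$ to a positive definite matrix $P$, some admissible $H$ has*
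$$\mathbb E\,\frac{\lambda_{\max}(PH)}{\lambda_{\min}(PH)}\ge\frac{h_2}{101\mu}.$$

*(b) For every rule that maps $(g,S,HS)$ to a direction $p$, some admissible $H$ and some $g\ne0$ have*
$$\mathbb E\min_{t\in\mathbb R}\big(f(tp)-f(w_*)\big)\ge\Big(1-\frac{484\mu}{h_3}\Big)\big(f(0)-f(w_*)\big).$$

*(c) For every such rule, some admissible $H$ and some $g\neq0$ have*
$$\mathbb E\min_{t\in\mathbb R}\|\nabla f(tp)\|^2\ge\Big(1-\frac{484\mu}{h_4}\Big)\|g\|^2.$$

*Proof.* Let $\nu=0,1,2$ in parts (a), (b), (c) respectively. Put $q=\nu+2$ and $h=h_q$. The claims are trivial if $h\le4\mu$, so assume $h>4\mu$.

*Step 1: the spectrum.* Let $n=2m+3$ and $J=\lfloor(d-1)/(7m)\rfloor$. For $1\le j\le J$, put $\gamma_j=\ell_{7mj+1}$ and $a_j=\gamma_j-\mu$. Note that $h\ge\gamma_1$.

Let $H$ be diagonal with the following entries, in order:

- one entry $h$;
- for each $j$, a block of $n$ entries $\mu+a_j$ and a block of $n$ entries $\mu+a_j/2$;
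- the value $\mu$ in the remaining $d-1-2nJ\ge m+1$ positions.

Since $2n\le7m$, this matrix is admissible.

Put $\Xi=\sum_ja_j^2\gamma_j^\nu$. Grouping the tail of $\ell$ into runs of length $7m$ gives $h^q\le\gamma_1^q+\Xi$. If $\gamma_1\ge2\mu$, then $\gamma_1^q\le4\Xi$. Otherwise $\gamma_1^q\le h^q/4$. In both cases $\Xi\ge h^q/5$.

*Step 2: vectors in the span of the sketch.* Append one independent Gaussian column to $S$ to obtain $\tilde S$. Let $\mathcal Y$ be the space of vectors
$$y=\tilde Sz+(H-\mu I)\tilde Sz',\qquad z,z'\in\mathbb R^{m+1}.$$
Let $\mathcal Q(y)=\sum_iH_{ii}^\nu y_i^2$, where the sum runs over the coordinates in the $2J$ blocks. We claim that, for $i\in\{1,d\}$, there is a random variable $X_i\geq 0$ with
$$y_i^2\le X_i\,\mathcal Q(y)\quad\text{for all }y\in\mathcal Y,\qquad\mathbb EX_i\le100h^{-\nu}.\tag{13}$$

Omit the indices with $a_j=0$. Put $\pi_j=a_j^2\gamma_j^\nu/\Xi$ and $t_j=(H_{ii}-\mu)/a_j$. Give the two blocks of index $j$ the coefficients $\pi_j(2t_j-1)$ and $\pi_j(2-2t_j)$, respectively. Both are at most $2\pi_jh/a_j$ in absolute value.

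Write $c_\beta$ and $\lambda_\beta$ for the coefficient and eigenvalue of block $\beta$. Then
$$\sum_\beta c_\beta=1,\qquad\sum_\beta c_\beta(\lambda_\beta-\mu)=H_{ii}-\mu.$$
Let $x=\tilde S^\top e_i$ and $z_\beta=z+(\lambda_\beta-\mu)z'$. Let $W_\beta=\tilde S_\beta^\top\tilde S_\beta$, where $\tilde S_\beta$ consists of the rows in block $\beta$. We have
$$y_i=\sum_\beta c_\beta x^\top z_\beta,\qquad\mathcal Q(y)\ge\sum_\beta\lambda_\beta^\nu z_\beta^\top W_\beta z_\beta.$$
Cauchy–Schwarz gives the first part of (13), with $X_i=\sum_\beta c_\beta^2\lambda_\beta^{-\nu}x^\top W_\beta^{-1}x$.

The vector $x$ is independent of $W_\beta$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\,x^\top W_\beta^{-1}x=(m+1)/(n-m-2)=1$. Since $\mu+a_j/2\ge\gamma_j/2$,
$$\mathbb EX_i\le4h^2(1+2^\nu)\sum_j\frac{\pi_j^2}{a_j^2\gamma_j^\nu}\le\frac{20h^2}\Xi\le100h^{-\nu}.$$

*Step 3: reduction of arbitrary rules.* Let $O$ be an independent Haar orthogonal matrix. Give the rule the problem $(OHO^\top,Og)$ with the sketching matrix $OS$, which is Gaussian and independent of $O$. It suffices to prove each bound on average over $O$.

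Let $\mathcal V$ be the span of the columns of $S$ and $HS$, together with $g$ in parts (b) and (c). Let $R$ be Haar distributed among the orthogonal maps that fix $\mathcal V$ pointwise. Conditionally on $S$, replacing $O$ by $OR$ changes neither its law nor the input of the rule. In the coordinates of $H$, the output is therefore distributed as $R^\top P'R$ or $R^\top p'$, where $P'$ or $p'$ is conditionally independent of $R$.

*Step 4: parts (b) and (c).* By Step 3, the component of $p$ in $\mathcal V^\perp$ has a uniformly distributed direction. We may couple it to be parallel to the projection of the last column of $\tilde S$ onto $\mathcal V^\perp$. Thus we may assume $p=tg+y$ with $t\in\mathbb R$ and $y\in\mathcal Y$.

Take $g=\kappa e_1+e_d$ with $\kappa=(\mu/h)^{(\nu-1)/2}\le1$. Up to a constant factor, the merit function is $(w-w_*)^\top H^\nu(w-w_*)$. Its value at $0$ is at least $\mu^{\nu-2}$.

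Normalize a nonzero $p$ by $p^\top H^\nu p=1$. The best decrease along $p$ is then $(g^\top H^{\nu-1}p)^2$. Since $p=y$ on the blocks, $\mathcal Q(y)\le1$. By (13),
$$|p_1|\le h^{-\nu/2},\qquad\kappa|t|\le h^{-\nu/2}+\sqrt{X_1},\qquad|p_d|\le|t|+\sqrt{X_d}.$$
Consequently,
$$|g^\top H^{\nu-1}p|\le\kappa h^{\nu-1}|p_1|+\mu^{\nu-1}|p_d|\le(\mu h)^{(\nu-1)/2}\big(2h^{-\nu/2}+\sqrt{X_1}+\sqrt{X_d}\big).$$
The expected decrease is at most $22^2\mu^{\nu-1}/h$. This is at most the fraction $484\mu/h$ of the initial merit.

*Step 5: part (a).* Write $e_1=u+u^\perp$ with $u\in\mathcal V$ and $u^\perp\in\mathcal V^\perp$. Applying (13) to $u\in\mathcal Y$ gives $\|u\|^2\le X_1(1-\|u\|^2)$. Hence
$$\mathbb E\|u^\perp\|^2\ge\mathbb E(1+X_1)^{-1}\ge1/101.$$

The $\mu$-eigenspace has dimension greater than $m$, so it contains a unit vector $v$ with $S^\top v=0$. This vector is orthogonal to $\mathcal V$ and to $u^\perp$. Comparing two Rayleigh quotients of $H^{1/2}PH^{1/2}$ gives
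$$\frac{\lambda_{\max}(PH)}{\lambda_{\min}(PH)}\ge\frac h\mu\cdot\frac{(Re_1)^\top P'(Re_1)}{(Rv)^\top P'(Rv)}.$$
Here $Re_1=u+\|u^\perp\|z_1$ and $Rv=z_2$, where $(z_1,z_2)$ is a uniform orthonormal pair in $\mathcal V^\perp$.

Averaging over the sign of $z_1$ removes the cross term in the numerator. The ratio $z_1^\top P'z_1/z_2^\top P'z_2$ has the same conditional law as its reciprocal, so its conditional mean is at least one. The expected condition number is therefore at least $(h/\mu)\,\mathbb E\|u^\perp\|^2$. □

On admissible quadratics, Theorem 1 gives relative progress of order $\mu/\tau_q(\operatorname{diag}\ell;k)$ for $q=3,4$. Gradient descent gives $\mu/\ell_1$. The better of the two matches parts (b) and (c) for every profile, up to absolute constants in the rate and in $m$.

## 8 Summary

Centering the Gram matrix of a Hessian sketch replaces the factor (2) by contraction factors that are optimal for one gradient and one Gaussian sketch. The optimal factor is governed by $\tau_3$ for function values and by $\tau_4$ for gradient norms. Both lie below the barrier $\tau_2$ for positive definite preconditioners, and momentum gives a further square root.

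The results have the following limits:

- They concern a modification of NGD that takes $\mu$ as an input.
- They cover Gaussian sketches, as does the analysis behind (2), and do not cover uniformly sampled columns.
- The lower bounds concern a single iteration. We do not claim that the accelerated rate is optimal among methods with memory.
- The absolute constants are not optimized, and we report no experiments.

## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review, n.d.

O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747, 2025.

R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2208.09585.

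N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

D. Duan and H. Lyu. Regularized overestimated Newton. arXiv:2509.21684, 2025.

Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 2023. arXiv:2110.02820.

R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

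Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 2023.

B. Polyak and A. Tremba. New versions of Newton method: Step-size choice, convergence domain and under-determined equations. *Optimization Methods and Software*, 2020.

N. Subedi, I. Snahoshchenko, and P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026.

W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281, 2023.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
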